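# Relative Error Stability: a Short Proof of the Lyapunov Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ingalls, Sontag and Wang showed that a forward complete, locally Lipschitz differential inclusion with nonempty compact values is error stable relative to a closed set if and only if it has a lower semicontinuous Lyapunov function on the complement of that set, and that this function can be chosen to decay exponentially. The theorem underlies their partial characterization of measurement to error stability.

This paper gives a short proof of the whole theorem from first principles. For sufficiency, a quadratic penalty turns the subgradient inequality into a scalar differential inequality for a Lipschitz function. For necessity, the usual value function is replaced by its lower semicontinuous envelope, so that its regularity never has to be studied. No theorem from nonsmooth analysis or from the theory of differential inclusions is assumed.

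## 1 Introduction

Input to state stability [15] has been adapted to systems with outputs in two ways, according to whether the output is a measurement [17] or an error [18]. Ingalls, Sontag and Wang [9] treated both kinds of output at once through the notion of *measurement to error stability*. Their main theorem concerns an auxiliary property, *relative error stability* (RES), which asks that the error decay for as long as the state avoids a given closed set. The theorem characterizes RES by lower semicontinuous Lyapunov functions whose decrease is expressed through viscosity subgradients.

The proof in [9] rests on a good deal of machinery. Both directions use the equivalence between infinitesimal and integral decrease, quoted as an extension of [5, Theorem 4.6.3]. Sufficiency then requires a comparison principle for semicontinuous functions, together with a lemma from [12]. Necessity follows Teel and Praly [19] in forming a weighted supremum of the error along trajectories. That supremum is shown to be lower semicontinuous by tracking trajectories from nearby initial states, controlling their hitting times, and bounding reachable sets.

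We know of no later proof of the theorem itself. Related converse theorems are surveyed in [11]. The closest later work on the passage from infinitesimal to integral decrease appears to be [13], which proceeds through invariance of the epigraph.

In this paper we avoid studying a semicontinuous function along a trajectory at all. For sufficiency, we minimize the Lyapunov function plus a quadratic penalty centered at the current state. The minimum is Lipschitz in time, and one differentiation gives its rate of decay. For necessity, we take the lower semicontinuous envelope of the weighted supremum and check the subgradient inequality directly, using short, nearly straight solutions. Two preliminary lemmas are needed, and both are proved here.

The devices are borrowed. Inf-convolution with an exponential weight in time belongs to the Barron–Jensen theory of semicontinuous viscosity solutions ([4, 2]; see also [7, Lemma 3.2]). Differentiating a minimum along a trajectory is the classical way to prove flow invariance [14]. The use of semicontinuous envelopes comes from Ishii [10] and, for stopping problems, from Barles and Perthame [3]. The weighted supremum is that of [9, 19]; exponentially decaying Lyapunov functions with no regularity also appear in [1]. The two lemmas are Sontag's $\mathcal{KL}$ lemma [16] and a short-time case of Filippov's existence theorem [6]. Our contribution is to combine these into a short and complete argument.

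## 2 Basic Definitions and Notations

The system under study is

$$\dot x(t)\in F(x(t)),\qquad y(t)=h(x(t)),\qquad x(t)\in\mathbb R^n, \tag{1}$$

where $y$ is the error. The map $F$ is locally Lipschitz, with nonempty compact values that need not be convex, and the inclusion is forward complete (see Section 2.1). The size of a state $\xi$ is $|\xi|_\omega:=\omega(\xi)$. The maps $h:\mathbb R^n\to\mathbb R^{p_y}$ and $\omega:\mathbb R^n\to\mathbb R_{\ge0}$ are continuous. In [9], $h$ is also locally Lipschitz and $\omega$ is proper, but we will use neither assumption.

We write $|\cdot|$ for the Euclidean norm and $B(\xi,r)$ for the closed ball. The *viscosity subdifferential* $\partial_DV(\xi)$ of $V:\mathbb R^n\to\mathbb R$ consists of the vectors $\zeta$ for which

$$V(\xi+\eta)\ge V(\xi)+\zeta\cdot\eta+o(|\eta|)\qquad\text{as }\eta\to0 .$$

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones among them. We write $\beta\in\mathcal{KL}$ if each $\beta(\cdot,t)$ is in $\mathcal K$ and each $\beta(s,\cdot)$ is nonincreasing with limit $0$.

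The first lemma is [16, Proposition 7]. We prove it by explicit formulas.

**Lemma 2.1** For each $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $e^t\alpha_1(\beta(s,t))\le\alpha_2(s)$ for all $s,t\ge0$.

*Proof.* Choose integers $0\le\tau(0)<\tau(1)<\cdots$ with $\beta(j+1,\tau(j))<1/(j+1)$, and interpolate linearly. Then $\tau$ is continuous, increasing and unbounded, and $\beta(m,\tau(m))<1/m$ for all real $m>0$. The functions

$$\alpha_1(r):=re^{-\tau(1/r)},\qquad \alpha_2(s):=\beta(s,0)\,e^{\tau(s)},$$

with $\alpha_1(0):=0$, belong to $\mathcal K_\infty$.

We may suppose that $r:=\beta(s,t)>0$. For $m:=\max\{s,1/r\}$ we have $\beta(s,\tau(m))<1/m\le\beta(s,t)$, so $t<\tau(m)\le\tau(s)+\tau(1/r)$. Hence $e^t\alpha_1(r)\le re^{\tau(s)}\le\alpha_2(s)$. ∎

### 2.1 Differential Inclusions

A *solution* is a locally absolutely continuous function that satisfies the inclusion almost everywhere. Every solution extends to a maximal one, and *forward completeness* means that maximal solutions are defined on $[0,\infty)$. We denote the set of maximal solutions by $\mathbf S$, and the set of those starting at $\xi$ by $\mathbf S(\xi)$.

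A number $L>0$ is a *Lipschitz constant* for $F$ on a set $K$ if

$$\operatorname{dist}(v,F(\eta))\le L|\xi-\eta|\qquad\forall\,\xi,\eta\in K,\ \forall\,v\in F(\xi). \tag{2}$$

The map $F$ is *locally Lipschitz* if it has such a constant near each point. On a compact set $K$ it is then bounded, say by $N$, and has a single Lipschitz constant. Indeed, for some $\varepsilon>0$, a finite cover takes care of the pairs with $|\xi-\eta|<\varepsilon$, and the constant $2N/\varepsilon$ serves for the rest.

The only existence result we need is the following. The proof is the Picard–Filippov iteration [6], carried out with step functions so that no measurable selection is required.

**Lemma 2.2** Let $\xi\in\mathbb R^n$ and $v\in F(\xi)$. There is a $C>0$ such that, for all sufficiently small $t>0$ and all $p\in B(\xi,t)$, some $x(\cdot)\in\mathbf S(p)$ satisfies $|\dot x(s)-v|\le Ct$ for almost all $s\in[0,t]$. In particular, $\mathbf S(\xi)\neq\emptyset$.

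*Proof.* Let $L$ be a Lipschitz constant on $B(\xi,1)$ and put $M:=|v|+2$. Take $t$ so small that $Mt\le1$ and $\delta:=LMt\le\frac12$. Then $Lt\le\frac14$. We construct step functions $u_0\equiv v,u_1,u_2,\dots$ on $[0,t)$ such that, with $x_j(s):=p+\int_0^su_j$,

$$\operatorname{dist}\big(u_j(s),F(x_j(s))\big)\le2^{-j}\delta,\qquad |u_{j+1}(s)-u_j(s)|\le2^{-j}\delta \tag{3}$$

for all $s$. The second inequality keeps each $u_j$ within $2\delta\le1$ of $v$. It therefore keeps each $x_j$ in $B(\xi,Mt)$, where (2) applies. In particular, the first inequality holds for $j=0$.

Given $u_j$, divide $[0,t)$ into finitely many intervals $[s_i,s_{i+1})$ on which $u_j$ is constant and $|x_j(s)-x_j(s_i)|\le2^{-j}\delta t$. On each of them, let $u_{j+1}$ be a point of $F(x_j(s_i))$ nearest to $u_j(s_i)$. The second inequality in (3) then follows from the first, and

$$\operatorname{dist}\big(u_{j+1}(s),F(x_{j+1}(s))\big)\le L\,|x_j(s_i)-x_{j+1}(s)|\le 2Lt\cdot2^{-j}\delta\le2^{-j-1}\delta .$$

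This completes the induction.

By (3), the $u_j$ converge uniformly to some $u$ with $|u-v|\le2\delta=2LMt$, and the $x_j$ converge to $x(s):=p+\int_0^su$. Since $F$ has closed values, (2) and (3) give $u(s)\in F(x(s))$. Extend $x(\cdot)$ to a maximal solution and take $C:=2LM$. ∎

## 3 Stability Properties

From now on $D\subseteq\mathbb R^n$ is closed and $E:=\mathbb R^n\setminus D$.

**Definition 3.1** System (1) is *relatively error stable with respect to $D$* if there is a $\beta\in\mathcal{KL}$ such that, for all $x(\cdot)\in\mathbf S$ and $t\ge0$,

$$x([0,t])\subset E\quad\Longrightarrow\quad|h(x(t))|\le\beta(|x(0)|_\omega,t). \tag{4}$$

In [9] the estimate is imposed throughout each interval $[0,t_1]$, $t_1>0$, on which the solution avoids $D$. This is the same condition, because a solution starting in the open set $E$ stays there for a positive time.

Suppose that the system also has a continuous measurement map $g$, and let $\rho\in\mathcal K$. *Stability in three measures* (SIT) with gain $\rho$ is relative error stability with respect to the closed set $D_\rho:=\{\xi:|h(\xi)|\le\rho(|g(\xi)|)\}$.

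## 4 Lyapunov Functions

**Definition 4.1** A lower semicontinuous $V:\mathbb R^n\to\mathbb R_{\ge0}$ is a *RES-Lyapunov function* on $E$ if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a continuous positive definite $\alpha_3:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that, for every $\xi\in E$,

$$\alpha_1(|h(\xi)|)\le V(\xi)\le\alpha_2(|\xi|_\omega), \tag{5}$$

$$\zeta\cdot v\le-\alpha_3(V(\xi))\qquad\forall\,\zeta\in\partial_DV(\xi),\ \forall\,v\in F(\xi). \tag{6}$$

It is an *exponential decay* RES-Lyapunov function if one can take $\alpha_3(r)=r$.

The result to be proved is Theorem 1 of [9].

**Theorem 1** *Let system (1) satisfy the assumptions of Section 2, let $D\subseteq\mathbb R^n$ be closed, and let $E=\mathbb R^n\setminus D$. These statements are equivalent:*

*(i) the system is relatively error stable with respect to $D$;*

*(ii) it has a lower semicontinuous RES-Lyapunov function on $E$;*

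*(iii) it has a lower semicontinuous exponential decay RES-Lyapunov function on $E$.*

The choice $D=D_\rho$ gives the characterization of SIT in [9, Corollary 4.4]. Since (iii) is a special case of (ii), two implications remain.

## 5 Proof of Theorem 1

### 5.1 Sufficiency

We begin with (ii) ⇒ (i).

*Proof.* Let $V$ satisfy (5) and (6). Define

$$a(r):=\min_{0\le\lambda\le1}\big\{\alpha_3(\lambda r)+(1-\lambda)r\big\}.$$

This function is continuous, satisfies $0<a(r)\le r$ for $r>0$, and obeys

$$a(b+P)\le\alpha_3(b)+P\qquad\forall\,b,P\ge0. \tag{7}$$

Put $\varphi(r):=\exp\int_1^r ds/a(s)$ and $\varphi(0):=0$. Since $a(s)\le s$, the integral diverges at $0$ and at $\infty$, so $\varphi\in\mathcal K_\infty$. We will prove (4) for the $\mathcal{KL}$ function

$$\beta(s,t):=\alpha_1^{-1}\Big(\varphi^{-1}\big(e^{-t}\varphi(\alpha_2(s))\big)\Big).$$

Fix $x(\cdot)\in\mathbf S$ and $T\ge0$ with $x([0,T])\subset E$. Choose a compact $K\subset E$ whose interior contains $x([0,T])$, and a Lipschitz constant $L$ for $F$ on $K$. For $k\ge1$ and $t\in[0,T]$, set

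$$U_k(t):=\min_{z\in K}\big\{V(z)+c(t)\,|x(t)-z|^2\big\},\qquad c(t):=k\,e^{(2L+1)(T-t)}. \tag{8}$$

The minimum is attained because $V$ is lower semicontinuous. Since $F$ is bounded on $K$, the solution $x(\cdot)$ is Lipschitz on $[0,T]$. The expression in braces is therefore Lipschitz in $t$, uniformly in $z\in K$, and so $U_k$ is Lipschitz.

Taking $z=x(t)$ shows that $U_k(t)\le\alpha_2(|x(t)|_\omega)$. As $V\ge0$ and $c\ge k$, every minimizer $z$ satisfies

$$|x(t)-z|^2\le\frac1k\max_{0\le s\le T}\alpha_2(|x(s)|_\omega). \tag{9}$$

Take $k$ so large that this places all minimizers, for all $t\in[0,T]$, in the interior of $K$.

For almost every $t\in(0,T)$, both $U_k$ and $x$ are differentiable at $t$ and $\dot x(t)\in F(x(t))$. Fix such a $t$ and a minimizer $z$, and write

$$\zeta:=2c(t)(x(t)-z),\qquad P:=c(t)|x(t)-z|^2 .$$

Minimality gives $V(z+\eta)\ge V(z)+\zeta\cdot\eta-c(t)|\eta|^2$ for small $\eta$, so $\zeta\in\partial_DV(z)$. By (2), some $v\in F(z)$ has $|\dot x(t)-v|\le L|x(t)-z|$. Hence (6) yields

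$$\zeta\cdot\dot x(t)\le\zeta\cdot v+2LP\le-\alpha_3(V(z))+2LP .$$

The function $s\mapsto V(z)+c(s)|x(s)-z|^2$ lies above $U_k$ and touches it at $t$, so the two have the same derivative there. With (7), this gives

$$\dot U_k(t)=\zeta\cdot\dot x(t)-(2L+1)P\le-\alpha_3(V(z))-P\le-a(U_k(t)). \tag{10}$$

In particular, $U_k$ is nonincreasing. If $U_k(T)>0$, then $\log\varphi(U_k)$ is Lipschitz on $[0,T]$, and by (10) its derivative is at most $-1$ almost everywhere. Thus

$$\varphi(U_k(T))\le e^{-T}\varphi(U_k(0))\le e^{-T}\varphi\big(\alpha_2(|x(0)|_\omega)\big),$$

and this holds trivially if $U_k(T)=0$.

Finally, let $z_k$ be a minimizer at time $T$. Since $\alpha_1(|h(z_k)|)\le V(z_k)\le U_k(T)$, we obtain $|h(z_k)|\le\beta(|x(0)|_\omega,T)$. By (9), $z_k\to x(T)$ as $k\to\infty$, and (4) follows from the continuity of $h$. ∎

### 5.2 Necessity

We turn to (i) ⇒ (iii).

*Proof.* Let $\beta$ satisfy (4), and take $\alpha_1,\alpha_2$ from Lemma 2.1. Put $W:=0$ on $D$, and for $\xi\in E$ put

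$$W(\xi):=\sup\big\{e^t\alpha_1(|h(x(t))|)\ :\ x(\cdot)\in\mathbf S(\xi),\ t\ge0,\ x([0,t])\subset E\big\}.$$

Then

$$\alpha_1(|h(\xi)|)\le W(\xi)\le\alpha_2(|\xi|_\omega)\qquad\forall\,\xi\in E. \tag{11}$$

The lower bound comes from $t=0$, since $\mathbf S(\xi)\ne\emptyset$. The upper bound comes from (4) and Lemma 2.1. Moreover, for $x(\cdot)\in\mathbf S$,

$$x([0,t])\subset E\quad\Longrightarrow\quad W(x(t))\le e^{-t}W(x(0)). \tag{12}$$

Indeed, let $z(\cdot)\in\mathbf S(x(t))$ stay in $E$ on $[0,s]$. Following $x(\cdot)$ up to time $t$ and then $z(\cdot)$ shows that $e^{t+s}\alpha_1(|h(z(s))|)\le W(x(0))$. The supremum over $z(\cdot)$ and $s$ gives (12).

Our Lyapunov function is the envelope

$$V(\xi):=\sup_{r>0}\ \inf_{p\in B(\xi,r)}W(p).$$

It is lower semicontinuous on $\mathbb R^n$ by construction, and $0\le V\le W$. Since $E$ is open and $\alpha_1(|h(\cdot)|)$ is continuous, the lower bound in (11) also passes to $V$. Thus (5) holds.

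To verify (6), fix $\xi\in E$, $\zeta\in\partial_DV(\xi)$ and $v\in F(\xi)$. For each small $t>0$, choose $p_t\in B(\xi,t^2)$ with $W(p_t)\le V(\xi)+t^2$. Lemma 2.2 supplies $x_t(\cdot)\in\mathbf S(p_t)$ with

$$|x_t(s)-\xi-sv|\le(C+1)t^2\qquad\forall\,s\in[0,t],$$

where $C$ does not depend on $t$. For small $t$ this arc lies in $E$, and it ends at a point $q_t=\xi+tv+O(t^2)$. The definition of $\partial_DV(\xi)$ and (12) now give

$$V(\xi)+t\,\zeta\cdot v+o(t)\ \le\ V(q_t)\ \le\ W(q_t)\ \le\ e^{-t}W(p_t)\ \le\ e^{-t}\big(V(\xi)+t^2\big).$$

Subtract $V(\xi)$, divide by $t$, and let $t\downarrow0$. The result is $\zeta\cdot v\le-V(\xi)$, which is (6) with $\alpha_3(r)=r$. ∎

## 6 Discussion

Some steps of the original proof, such as the bound on reachable sets, could be removed by routine localization. What would remain is the equivalence between infinitesimal and integral decrease, the semicontinuous comparison principle, and the proof that $W$ is lower semicontinuous by tracking whole trajectories (Proposition 4.3 and Lemmas 6.1 and 6.5 of [9]). None of these is used above. In the sufficiency proof, the computation (10) replaces the first two. In the necessity proof, the last chain of inequalities replaces the first and the third, because it works with near-minimizers of $W$ and so needs no regularity of $W$. Lemma 2.1 is the only lemma of the original proof that is retained, and Lemma 2.2 takes the place of its tracking estimate.

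The proof also shows how little of the hypotheses is needed. The maps $h$ and $\omega$ enter only through their continuity. Forward completeness serves only to regard solutions on bounded intervals as restrictions of solutions on $[0,\infty)$. Sufficiency uses (6) only for subgradients with a quadratic error term, that is, for proximal subgradients.

The function constructed here is only claimed to be lower semicontinuous, as in [9]. The question of a smooth Lyapunov characterization of measurement to error stability, raised in [8, 9], is not addressed.
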